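# A short convergence proof for the difference of convex underestimator of a univariate twice-differentiable function

Claude

*Autonomous unpublished manuscript*

**Abstract** A short proof is given of the main convergence theorem of Chang, Park and Lee (2007). The theorem concerns their basic algorithm, which underestimates a twice-differentiable function $f$ on a compact interval by tangent parabolas with second derivative $-2\alpha$, where $\inf f''>-2\alpha$. It states that the subintervals between trial points shrink to zero length and that the underestimator converges to $f$. The proof rests on one telescoping inequality for the length of the longest subinterval. It needs no formula for the trial points, no contraction ratio, and no upper bound on $f''$. When $f''$ is bounded, the same comparison gives a geometric rate at least as good as the original one.

**Keywords** Global optimization · Difference of convex underestimator · Convex cut function · Convergence

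## 1 Introduction

Consider the univariate problem

$$\min f(x)\quad\text{subject to}\quad x\in X=[x_{\mathrm L},x_{\mathrm U}],$$

where $x_{\mathrm L}<x_{\mathrm U}$ and $f$ is twice differentiable on $X$. Covering methods bound $f$ from below by a simpler function and tighten the bound as trial points are added.

Maranas and Floudas (1992) obtained a convex underestimator by adding a quadratic term to $f$, and Breiman and Cutler (1993) used a maximum of concave tangent parabolas. Blanquero and Carrizosa (2000) interpreted the latter method as an outer approximation for a difference of convex functions. Chang et al. (2007) called their maximum of parabolas the difference of convex underestimator (DCU). Their basic algorithm places a new trial point at every crossing of neighbouring parabolas. They proved its convergence, their Theorem 1, by computing the crossing and showing that it divides its subinterval in a bounded ratio. Ratio estimates also appear in the analysis of smooth underestimators by Sergeyev (1998); see Lera and Sergeyev (2013, Theorem 3.1).

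The same subdivision rule occurs in other settings. After convexification, it is the maximum error rule of the sandwich algorithm, for which Rote (1992) proved an $O(n^{-2})$ approximation error with $n$ adaptively chosen points. In probability, it corresponds to cutting intervals at conditional means (Dubins 1968; Simons 1970), for which Zhang and Luo (2025, Theorem 18) give a geometric mean-square rate in the bounded case. None of these results is used below.

This paper proves the theorem of Chang et al. without locating the crossing. Two parabolas have the same error where they cross. If the crossing is far from one trial point, that error is large, so the crossing cannot be very close to the other trial point. The longest subinterval must therefore lose a definite amount of length at each iteration. Comparing a lower bound on the error with a Lipschitz upper bound is familiar from the cutting-plane method of Kelley (1960). Here the comparison is applied to the longest subinterval, where it telescopes.

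Section 2 bounds the error of one parabola. Section 3 contains the algorithm, the main theorem, and its quantitative consequences. Section 4 treats the companion theorem on the convex cut function (CCF). The proofs are compared in Sect. 5, and Sect. 6 concludes.

## 2 Convex underestimator and tangent parabolas

Fix $\alpha>0$ and put

$$\beta_{\mathrm L}=\tfrac12\inf_X f'',\qquad \beta_{\mathrm U}=\tfrac12\sup_X f''.$$

Throughout Sects. 2 and 3 it is assumed that

$$m=\alpha+\beta_{\mathrm L}>0. \tag{1}$$

The value $\beta_{\mathrm U}=+\infty$ is allowed. The convex underestimator

$$L(x)=f(x)+\alpha(x_{\mathrm L}-x)(x_{\mathrm U}-x)$$

satisfies $L''\ge 2m$. Thus $L'$ is increasing, and any two of its values differ by at most

$$K=L'(x_{\mathrm U})-L'(x_{\mathrm L}).$$

The tangent parabola at $t\in X$ and its error are

$$
\begin{aligned}
s(x;t)&=f(t)+f'(t)(x-t)-\alpha(x-t)^2,\\
\delta(x;t)&=f(x)-s(x;t)=L(x)-L(t)-L'(t)(x-t).
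\end{aligned}
$$

Taylor's theorem gives $\delta(x;t)=\frac12L''(\xi)(x-t)^2$, and the mean value theorem gives $\delta(x;t)=(L'(\eta)-L'(t))(x-t)$, for some $\xi,\eta\in X$. Hence

$$m(x-t)^2\le\delta(x;t)\le K|x-t|\qquad\text{for all }x,t\in X. \tag{2}$$

## 3 DCU for the unconstrained problem

Let $a<b$ be points of $X$. The difference $s(x;b)-s(x;a)$ is affine in $x$. It equals $-\delta(a;b)<0$ at $a$ and $\delta(b;a)>0$ at $b$. The two parabolas therefore have exactly one crossing $c(a,b)$, which lies in $(a,b)$, and

$$s(x;b)-s(x;a)\ \text{ has the sign of }\ x-c(a,b). \tag{3}$$

### 3.1 Basic algorithm

**Step 1** Initialization: let $Z_0=\{x_{\mathrm L},x_{\mathrm U}\}$.

**Step 2** Repetition: for $k=0,1,2,\ldots$, let

1. $S_k(x)=\max_{t\in Z_k}s(x;t)$;
2. $Y_k=\{c(a,b)\mid a<b\text{ are neighbours in }Z_k\}$;
3. $Z_{k+1}=Z_k\cup Y_k$.

The function $S_k$ is the DCU. The trial points $Z_k$ divide $X$ into $2^k$ subintervals, called the subintervals of level $k$. Let $h_k$ be the largest of their lengths, so that $x_{\mathrm U}-x_{\mathrm L}=h_0\ge h_1\ge\cdots$.

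This is the form of the algorithm that Chang et al. use in their proof. Their pseudocode describes $Y_k$ differently, and Remark 1 checks that the descriptions agree.

#### 3.1.1 Convergence

**Theorem 1** (Chang et al. 2007, Theorem 1) *Let $f$ be twice differentiable on $X$, with $\beta_{\mathrm L}>-\alpha$. Then the basic algorithm has the following properties as $k\to\infty$:*

1. *$h_k\to0$;*
2. *$f-S_k\to0$ uniformly on $X$.*

*Proof* A longest subinterval of level $k+1$ arises from cutting a subinterval of level $k$ at its crossing $c$. Name the ends of the latter $t$ and $t'$ so that $|c-t|=h_{k+1}$. Then $|c-t'|\le h_k-h_{k+1}$. The two parabolas agree at $c$, so Eq. 2 gives

$$m\,h_{k+1}^2\le\delta(c;t)=\delta(c;t')\le K(h_k-h_{k+1}). \tag{4}$$

Summing over $k$ yields $m\sum_{k\ge1}h_k^2\le Kh_0$, and hence $h_k\to0$.

Every $x\in X$ is within $h_k$ of a point of $Z_k$. By Eq. 2 again,

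$$0\le f(x)-S_k(x)=\min_{t\in Z_k}\delta(x;t)\le Kh_k\to0. \qquad\square$$

Since $h_k$ is nonincreasing, the proof also gives $h_k\le\sqrt{Kh_0/(mk)}$ for $k\ge1$.

*Remark 1* For $k\ge1$, the original pseudocode takes $Y_k$ to be the set of points at which a new parabola $s(\cdot\,;c)$, $c\in Y_{k-1}$, meets $S_{k-1}$. Write $c=c(a,b)$, with $a<b$ neighbours in $Z_{k-1}$, and let $I=[c(a,c),c(c,b)]\subset(a,b)$. By Eq. 3, outside $I$ the new parabola is strictly below $s(\cdot\,;a)$ or $s(\cdot\,;b)$, and hence strictly below $S_{k-1}$. On $I$, Eq. 3 gives $s(\cdot\,;t)<s(\cdot\,;a)$ for $t<a$ and $s(\cdot\,;t)<s(\cdot\,;b)$ for $t>b$. Thus $S_{k-1}=\max\{s(\cdot\,;a),s(\cdot\,;b)\}$ on $I$. The new parabola equals this maximum at the ends of $I$ and exceeds it between them. The meeting points are therefore exactly $c(a,c)$ and $c(c,b)$, as in Step 2.

#### 3.1.2 Convergence rate and optimal value

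The original proof also supplies geometric estimates when $\beta_{\mathrm U}$ is finite. These are recovered by changing the upper bound in Eq. 2.

**Corollary 1** *Under the hypotheses of Theorem 1, suppose that $M=\alpha+\beta_{\mathrm U}$ is finite, and put $q=\sqrt M/(\sqrt M+\sqrt m)$. Then every subinterval of level $k$ has length between $(1-q)^kh_0$ and $q^kh_0$, and*

$$0\le f(x)-S_k(x)\le\tfrac14Mq^{2k}h_0^2\qquad\text{for all }x\in X.$$

*Proof* Taylor's theorem now gives $\delta(x;t)\le M(x-t)^2$. Suppose that a crossing cuts a subinterval into parts of lengths $u$ and $v$, in either order. Equality of the two errors gives $mu^2\le Mv^2$, which is equivalent to $u\le q(u+v)$. Each part thus has between $1-q$ and $q$ times the whole length, and the length bounds follow by induction. The error bound follows because every $x$ is within $h_k/2$ of $Z_k$. $\square$

The ratio of Chang et al. is $1-\gamma$, where $\gamma=m/(2M)$. Since

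$$1-q=\frac{m}{m+\sqrt{mM}}\ge\frac{m}{2M},$$

we have $q\le1-\gamma$, with strict inequality unless $f''$ is constant.

**Corollary 2** *Under the hypotheses of Theorem 1, let $f_k^{\mathrm L}=\min_XS_k$ and $f_k^{\mathrm U}=\min_{Z_k}f$. Then $f_k^{\mathrm L}\le\min_Xf\le f_k^{\mathrm U}$ and $f_k^{\mathrm U}-f_k^{\mathrm L}\to0$. In particular, for every $\epsilon>0$ the basic algorithm certifies an $\epsilon$-optimal point in finitely many iterations.*

*Proof* The inequalities hold because $S_k\le f$ and $Z_k\subset X$. Let $x$ minimize $S_k$, and choose $t\in Z_k$ with $|x-t|\le h_k$. Then

$$f_k^{\mathrm U}-f_k^{\mathrm L}\le f(t)-s(x;t)\le h_k\max_X|f'|+\alpha h_k^2\to0. \qquad\square$$

## 4 CCF for a constraint

Chang et al. have a second theorem, on detecting an interval in which a constraint $g(x)\ge0$ fails. It is independent of Theorem 1 and is included for completeness. The proof is essentially their monotonicity argument, written without the quadratic formula.

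Let $g$ be twice differentiable on $X$, and let $\alpha_g$ be a finite constant with $2\alpha_g\ge\sup_Xg''$. The CCF at $t$ is

$$S_g(x;t)=g(t)+g'(t)(x-t)+\alpha_g(x-t)^2.$$

By Taylor's theorem, $S_g(x;t)\ge g(x)$ for $x,t\in X$.

**Theorem 2** (Chang et al. 2007, Theorem 2) *With $g$ and $\alpha_g$ as above, let $a<b$ be points of $X$ such that $g(a)=g(b)=0$ and $g<0$ on $(a,b)$. Choose $x_0\in(a,b)$, and let $x_{k+1}$ be the largest zero of $S_g(\cdot\,;x_k)$. Then $x_k\to b$.*

*Proof* Since $g$ is not concave, $\alpha_g>0$. If $x_k\in(a,b)$, then $S_g(x_k;x_k)<0\le S_g(b;x_k)$, so $x_k<x_{k+1}\le b$. If $x_k=b$, then $x_{k+1}=b$, because $g'(b)\ge0$. Thus $x_k$ has a limit $z\in(a,b]$. Passing to the limit in $S_g(x_{k+1};x_k)=0$ gives $g(z)=0$, and so $z=b$. $\square$

By reflection, choosing the smallest zero at each step gives a sequence converging to $a$.

## 5 Discussion

The original proof of Theorem 1 first solves for the crossing. It then expands $f$ and $f'$ to express the relative position of the crossing as a quotient involving two values of $f''$, and bounds that quotient using $\gamma$. Finally, it estimates the error separately on the two sides of each crossing. In the present proof, Eq. 4 replaces the whole calculation of the ratio, and both assertions come from the same estimate, Eq. 2. No subsequences or nested families of intervals are needed.

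The ratio argument also requires $\beta_{\mathrm U}<\infty$, since otherwise $\gamma=0$. This condition holds for $f\in C^2(X)$, the setting in which Chang et al. introduce their underestimator. It does not follow from the hypotheses stated in their theorem.

For example, let $\varphi$ vanish on $[0,1]$ except for a triangular spike of height $n$ on $[2^{-n},2^{-n}+8^{-n}]$ for each $n\ge1$. Then

$$0\le F(x):=\int_0^x\varphi\le\sum_{2^{-n}\le x}\tfrac12n8^{-n}\le x^2\sum_{n\ge1}\tfrac12n2^{-n}=x^2.$$

Hence $F'(0)=0=\varphi(0)$, and $F'=\varphi$ on $(0,1]$ by continuity of $\varphi$ there. The function $f(x)=\int_0^xF$ is therefore twice differentiable, with $\beta_{\mathrm L}=0$ and $\beta_{\mathrm U}=\infty$. The proof in Sect. 3.1.1 covers such functions without change.

## 6 Conclusion

Convergence of the basic DCU algorithm follows from the equality of two errors at a crossing and a telescoping sum. The argument applies to every twice-differentiable function on a compact interval with $\inf f''>-2\alpha$, and it gives uniform convergence with an explicit bound. If $f''$ is also bounded above, the same comparison gives geometric convergence with a ratio no larger than that of the original analysis.
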